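\documentclass[letterpaper,12pt,journal,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\image}{\operatorname{image}}
\title{\bfseries Regional waves and chaos beneath a regulated epidemic plateau: a singular perturbation analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When social distancing responds to case counts, a large well-mixed SIR epidemic settles on a plateau. Published counts, however, are sums over regions. This paper asks whether the regions are on a plateau when their sum is. We consider regions that can each sustain the epidemic, share one contact rate, and have a weak symmetric all-to-all coupling of strength $m$. The prevalence is of order $\eps\to0$, and $m$ is not exponentially small in $1/\eps$. Under adaptive distancing, the total is shown to follow a plateau which the regions join one by one. If their initial reproduction numbers are not all equal, then, once all have joined, the regional curves are flat if and only if $m/\eps\to\infty$. For $m=O(\eps)$ there are regional waves, and their number is of order $\eps^{-1/2}$ up to a logarithmic factor. The same dichotomy holds for every policy that keeps the common contact rate and the total between positive bounds and gives the total a bounded variation. Finally, for three regions with equal initial reproduction numbers and $m=o(\eps)$, the adaptive model is chaotic: an arbitrary word of length proportional to $\eps^{-1/2}$ can be encoded in the order in which the regions flare up, while the limiting national curve stays the same.
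\end{abstract}

\section{Introduction}
A prolonged epidemic rarely follows the bell-shaped curve of the Susceptible-Infectious-Removed (SIR) model \cite{km}. People and authorities react to the number of cases, and the curve flattens \cite{capasso,weitz}. Al-Radhawi, Sadeghi and Sontag \cite{ass} gave a control-theoretic account of this effect, based on the model
\begin{equation}\label{one}
\dot S=-\eps c\beta SI,\qquad \dot I=(c\beta S-\gamma)I,\qquad \dot\beta=-\alpha\big(g(\beta)-h(uI)\big).
\end{equation}
Here $S$ is the rescaled number of susceptibles, $I$ the infectives, $\beta$ the contact rate, and $1/\eps$ the scale of the population. They identified the plateau with a globally stable Quasi-Steady-State (QSS) of the fast variables $(I,\beta)$, and fitted it to data from New York, New Jersey and Germany. They left second waves for future work, and suggested changes of the parameters as their cause.

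However, the curve of a state or a country is a sum over regions, and a hospital sees only its own summand. The same concern applies to optimal policies that hold the prevalence at capacity \cite{miclo}. One would like to know whether flattening the sum flattens its terms. For weakly coupled regions Tikhonov's theorem gives no answer, since the uncoupled fast system has a continuum of equilibria whenever two regions tie for the largest reproduction number.

Earlier work falls into two groups. The first studies network SIR models without feedback. A plateau can then be a superposition of local outbreaks that start at different times \cite{lazo,aronna}. Alutto et al.\ \cite{alutto1} proved that each regional curve has at most two peaks if the contact matrix has rank one, and studied multiple peaks numerically for higher rank. The second group includes behavior. A unimodal aggregate curve exists for a class of rank-one feedbacks \cite{alutto2}. Regional responses can desynchronize outbreaks \cite{zunker}, and social coupling can synchronize them \cite{wang}. Chaos has been found numerically when delayed feedback is combined with seasonality and waning immunity \cite{wagner}. We do not know of a result that counts the regional waves under a regulated plateau, or that proves them chaotic.

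In this work, we split the population in \eqref{one} into $n$ regions with one common contact rate. Each region can sustain the epidemic. The coupling is symmetric and all-to-all, and its strength $m$ satisfies $m\to0$ and $\eps\ln(1/m)\to0$. We prove three results.
\begin{enumerate}
\item The \emph{national} plateau survives, and the regions join it in decreasing order of their reproduction numbers (Theorem~\ref{t.plateau}).
\item Suppose that the initial reproduction numbers are not all equal and that all regions have joined. Then \emph{regional} plateaus exist exactly when $m/\eps\to\infty$. If $m=O(\eps)$, some region has order $\eps^{-1/2}$ waves, up to a logarithmic factor. If $m=o(\eps)$, every region does, and the waves are arbitrarily deep. This holds for every common policy that is flat in the sense of \S2, including policies that know the full state (Theorem~\ref{t.waves}).
\item For three regions with equal initial reproduction numbers and $m=o(\eps)$, the adaptive law produces exponentially many successions of hot spots beneath the same limiting national curve (Theorem~\ref{t.chaos}).
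\end{enumerate}
No parameter changes in time, and there is no waning immunity or transport delay. The mechanism is that holding the total fixed turns the differences between regions into a mechanical oscillator. Its frequency is of order $\sqrt\eps$, and its friction is of order $m$.

Several tools are borrowed. The function $U$ below is the Volterra function of multigroup models \cite{gls}, and \eqref{fisher} is a form of Fisher's fundamental theorem \cite{fisher}. The oscillator is a relative of second-order replicator dynamics \cite{lm}. Chaos is proved by the method of stretching along paths \cite{pz}.

The model is set up in \S2. The national curve is treated in \S3, the regional waves in \S4, and chaos in \S5. We discuss the results and their limits in \S6.

\section{Regulating a Network SIR via a Common Contact Rate}
\subsection{The model}
Let $n\ge2$, and let $J=\sum_iI_i$ be the total number of infectives. We consider
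\begin{equation}\label{net}
\dot S_i=-\eps\beta S_i(\Gamma I)_i,\qquad \dot I_i=\beta S_i(\Gamma I)_i-\gamma I_i,\qquad \Gamma=\operatorname{diag}(c_1,\dots,c_n)+mB .
\end{equation}
The \emph{adaptive law} is that of \eqref{one}, driven by the total:
\begin{equation}\label{law}
\dot\beta=-\alpha\big(g(\beta)-h(uJ)\big).
\end{equation}
The constants $\alpha,\gamma,u,c_i$ are positive. We assume the following throughout.

\textbf{(A1)} $g,h\in C^1[0,\infty)$, with $g'>0$, $g(0)=0$, $h'<0$, $h>0$, and $h(0)\in\image(g)$.

\textbf{(A2)} $B$ is symmetric and has positive entries.

\textbf{(A3)} $m=m(\eps)>0$, $m\to0$, and $\eps\ln(1/m)\to0$.

\textbf{(A4)} The initial conditions are positive and independent of $\eps$. Each $r_i^0:=c_iS_i(0)$ lies in
\[\mathcal R=\{r>0:\ g(\gamma/r)\in\image(h)^\circ\}.\]

The set $\mathcal R$ is an open interval with left endpoint $r_*=\gamma/g^{-1}(h(0))$. On it, $I_e(r)=h^{-1}(g(\gamma/r))/u$ is increasing and $C^1$. Assumption A4 says that each region, on its own, would have a plateau. We use one result of \cite[Theorem 1]{ass}: for fixed $r\in\mathcal R$, the planar system formed by $\dot J=(\beta r-\gamma)J$ and \eqref{law} has the equilibrium $(I_e(r),\gamma/r)$, which is globally asymptotically stable in the open quadrant and has a Hurwitz Jacobian.

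\subsection{Policies and time scales}
Limits are taken as $\eps\to0$, possibly along a sequence. The slow time is $\tau=\eps t$, and ``on $[\tau_1,\tau_2]$'' always refers to it. We fix a horizon $T>0$. The letters $c,C$ denote positive constants independent of $\eps$, and $a\asymp b$ means $cb\le a\le Cb$. Estimates are uniform for $I(0)$ in a compact subset of the open orthant.

A \emph{policy} is any choice, for each $\eps$, of a continuous positive function $\beta(t)$ in \eqref{net}. It may be open loop or produced by feedback. A policy is \emph{bounded} if $\beta\asymp1$ and $J\asymp1$ on $[0,T]$. It is \emph{flat} if, in addition, the total variation of $J$ on $[0,T]$ is at most $C$. A bounded policy that holds $J$ constant is an example.

\subsection{A normal form}
For small $m$ there are a positive vector $w$ and a number $\kappa>0$ with $\Gamma w=\kappa\mathbf 1$ and $\sum_iw_i=1$. They satisfy $w_i=\kappa/c_i+O(m)$ and $\kappa^{-1}=\sum_ic_i^{-1}+O(m)$. Define
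\[
r_i=\frac{\kappa S_i}{w_i}=c_iS_i(1+O(m)),\qquad y_i=\frac{I_i}{w_iJ},\qquad A_{ij}=\frac{w_iB_{ij}w_j}{\kappa},\qquad\lambda=\eps\kappa J,
\]
\[
f_i=\frac{(\Gamma I)_i}{\kappa J}=y_i+\frac m{w_i}\sum_jA_{ij}(y_j-y_i),\qquad \bar r=\sum_iw_ir_if_i .
\]
Up to the factor $\beta/\gamma$, $r_i$ is the reproduction number of region $i$. The variable $y_i$ is its \emph{relative prevalence}. Note that $\sum w_iy_i=\sum w_if_i=1$ and $cm\le f_i\le C$.

Let a prime denote the derivative with respect to $\theta=\int_0^t\beta$. Lengths of intervals and integrals refer to $\theta$ unless stated otherwise. Then \eqref{net} becomes
\begin{equation}\label{nf}
r_i'=-\lambda r_if_i,\qquad y_i'=r_if_i-\bar ry_i,\qquad \dot J=(\beta\bar r-\gamma)J .
\end{equation}
Hence, the policy affects the regional variables only through $J$. Finally, let
\[
R=\max_ir_i,\qquad \sigma=\prod_ir_i^{w_i},\qquad z_i=\ln(r_i/\sigma),
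\]
so that $\sum w_iz_i=0$, $\sigma'=-\lambda\sigma$, and $z_i'=\lambda(1-f_i)$. Under a bounded policy we have $\theta\asymp t$, $\lambda\asymp\eps$ and $r_i\asymp1$ on $[0,T]$.

\section{The National Plateau}
\subsection{Estimates for bounded policies}
Let $\ell_0=\sqrt{\ln(1/m)/\eps}$ and $\Delta=\eps\ell_0+m$. By A3, $\Delta\to0$. The first lemma shows that the infection concentrates on the regions with the largest $r_i$.

\begin{lemma}\label{l.basic}
For a bounded policy, the following hold on $[0,T]$.

(i) $y_i\ge cm$ and $\bar r\le R$. The mean of $R-\bar r$ over any interval of length $\ell_0$ is at most $C\Delta$.

(ii) There is a function $V$ with $0\le V\le C\min(|z|^2,R-\bar r)$ such that
\begin{equation}\label{fisher}
\bar r'=V+O(\eps+m|z|),\qquad |y'|\le C(\sqrt V+m).
\end{equation}

(iii) $r_i-\min(r_i^0,R)\to0$ uniformly, and $R-\bar r\to0$ uniformly for $\theta\ge\ell_0$.
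\end{lemma}
\begin{proof}
(i) We have $y_i'\ge cm-Cy_i$, so $y_i\ge cm$. Also, $\bar r$ is a convex combination of the $r_i$. On an interval of length $\ell$, choose $i$ with $r_i=R$ at its left end. Then
\[(\ln y_i)'\ge r_i-\bar r-Cm\ge R-\bar r-C(\eps\ell+m).\]
Integrating gives
\begin{equation}\label{mean}
\frac1\ell\int(R-\bar r)\le C\Big(\frac{\ln(1/m)}{\ell}+\eps\ell+m\Big).
\end{equation}
Now take $\ell=\ell_0$.

(ii) Let $\hat r_j=r_j+(m/w_j)\sum_iA_{ij}(r_i-r_j)$, which is a convex combination of the $r_i$. Symmetry of $A$ gives $\bar r=\sum w_jy_j\hat r_j$. Put $V=\sum w_jy_j(\hat r_j-\bar r)^2$. Then $V\le C|z|^2$, and $V\le\sum w_jy_j(R-\hat r_j)^2\le C(R-\bar r)$. Moreover,
\[
y_j'=(\hat r_j-\bar r)y_j+O(m),\qquad \bar r'=\sum w_j(\hat r_j-\bar r)y_j'+O(\eps),
\]
where we used $\sum w_jy_j'=0$. This gives \eqref{fisher}.

(iii) Since $R-\bar r=\sum w_if_i(R-r_i)$, part (i) yields
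\[\int(R-r_i)|r_i'|\le C\eps\int(R-\bar r)\le C\Delta.\]
Both $R$ and $r_i$ decrease. Hence, for each $\theta$, the left side is at least $\frac12[\min(r_i(0),R(\theta))-r_i(\theta)]^2$. This proves the first claim. Next, $(R-\bar r)'\le C(\eps+m)$ a.e.\ by \eqref{fisher}. Apply \eqref{mean} on $[\theta-\ell,\theta]$ with $\ell=\sqrt{\ln(1/m)/(\eps+m)}\le\ell_0$. We get $(R-\bar r)(\theta)\le C\sqrt{(\eps+m)\ln(1/m)}\to0$.
\end{proof}

\subsection{Validity of the QSS for the total}
The slow system is the scalar equation
\begin{equation}\label{slow}
\frac{d}{d\tau}\sum_i\frac{\min(r_i^0,\rho)}{c_i}=-\gamma I_e(\rho),\qquad \rho(0)=\max_ir_i^0 .
\end{equation}
It is separable and has a unique decreasing solution. Since $I_e(r)=O(r-r_*)$, this solution exists for all $\tau\ge0$ and tends to $r_*$. It reaches $\min_ir_i^0$ at a finite time $\tau_*$.

\begin{theorem}\label{t.plateau}
Consider \eqref{net}--\eqref{law} with A1--A4. The adaptive law is a bounded policy, and
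\[
c_iS_i(\tau/\eps)\to\min(r_i^0,\rho(\tau)),\qquad (J,\beta)(\tau/\eps)\to\big(I_e(\rho(\tau)),\gamma/\rho(\tau)\big).
\]
The first limit is uniform on $[0,T]$, and the second on $[\delta,T]$ for every $\delta>0$. If $m=O(\eps)$, the adaptive law is flat.
\end{theorem}
\begin{proof}
Choose $[r_-,r_+]\subset\mathcal R$ containing $\rho(T)$ and all $r_i^0$ in its interior. We work up to the first time at which $\min_ir_i=r_-$, so that $\bar r\in[r_-,r_+]$.

First, $\beta\le\max(\beta(0),\gamma/r_*)$, and hence $|\dot J/J|\le C$. Fix $J_+>I_e(r_+)$. While $J\ge J_+$, we have $\dot\beta\le-c$ whenever $\beta\ge\gamma/r_+$. So after a bounded time $\beta$ stays below $\gamma/r_+$, and $J$ stops increasing. Thus $J\le C$. The symmetric argument with $0<J_-<I_e(r_-)$ gives $J\ge c$. Since $g(0)=0$, we also get $\beta\ge c$. Therefore, Lemma~\ref{l.basic} applies.

Let $X=|(J,\beta)-(I_e(\bar r),\gamma/\bar r)|$. By the result quoted in \S2 and compactness, there is a fixed time in which the planar system at least halves the distance to its equilibrium. This time is uniform over $r\in[r_-,r_+]$ and over the compact set just found. Compare with the planar system on successive intervals of that duration, freezing $r$ at the initial value of $\bar r$. Gronwall's inequality gives, for $t\ge t_0$,
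\begin{equation}\label{filter}
c|\dot J(t)|\le X(t)\le Ce^{-c(t-t_0)}X(t_0)+C\int_{t_0}^te^{-c(t-s)}|\dot{\bar r}(s)|\,ds .
\end{equation}
By Lemma~\ref{l.basic}, $\dot{\bar r}\to0$ uniformly for $\theta\ge\ell_0$, and $\eps\ell_0\to0$. Hence $(J,\beta)-(I_e(R),\gamma/R)\to0$ uniformly for $\tau\ge\delta$.

The functions $\tau\mapsto R(\tau/\eps)$ are uniformly Lipschitz. We have $\frac d{dt}(\sum S_i+\eps J)=-\eps\gamma J$. Together with Lemma~\ref{l.basic}(iii), this shows that each of their limits solves \eqref{slow}. In particular, for small $\eps$ the level $r_-$ is not reached on $[0,T]$. The two limits follow.

If $m=O(\eps)$, then $\bar r'\ge-C\eps$ by \eqref{fisher}. Since $\bar r$ is bounded, $\int|\bar r'|\le C$. Integrating \eqref{filter} bounds the total variation of $J$. Note for later use that this bound, and the bounds on $J$ and $\beta$, do not depend on $y(0)$.
\end{proof}

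We say that \emph{all regions have joined by time $\tau_0$} if
\[\limsup_{\eps\to0}\max_ic_iS_i(\tau_0/\eps)\le\min_ir_i^0.\]
For the adaptive law this holds with $\tau_0=\tau_*$. For any bounded policy, Lemma~\ref{l.basic}(iii) then gives $z\to0$ uniformly on $[\tau_0,T]$.

\section{The Regions as a Weakly Damped Oscillator}
\subsection{An energy identity}
Define
\[
U=-\sum_iw_i\ln y_i,\qquad G=\sum_iw_ir_i-\sigma,\qquad E=U+G/\lambda,\qquad D=\sum_i\frac{w_i}{y_i}-1 .
\]
Here $U$ is a potential energy and $G/\lambda$ is a kinetic energy. We have $G\asymp|z|^2$ and
\[
U=\sum_i w_i(y_i-1-\ln y_i),\qquad D=\sum_{i<j}w_iw_j\frac{(y_i-y_j)^2}{y_iy_j}.
\]
Since $y$ is bounded, these formulas and Jensen's inequality give
\begin{gather}
e^U-1\le D\le C(e^{CU}-1),\qquad |y_j/y_i-1|\le C(\sqrt D+D),\label{elem1}\\
|y_i-1|\le C\min(1,\sqrt U),\qquad|\ln y_i|\le C(\sqrt U+U).\label{elem2}
\end{gather}
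Let $Q=\sum_{i,j}A_{ij}r_i(y_j/y_i-1)$. From \eqref{nf},
\begin{equation}\label{GU}
G'=-\lambda(\bar r-\sigma),\qquad U'=\bar r-\sigma-G-mQ .
\end{equation}
Adding, we obtain an exact identity, valid for every policy:
\begin{equation}\label{energy}
(JE)'=J'U-JG-mJQ .
\end{equation}
If each $r_i$ in $Q$ is replaced by $\sigma$, then symmetry of $A$ turns $Q$ into $\sigma\sum_{i<j}A_{ij}(y_i-y_j)^2/(y_iy_j)\asymp D$. The error is $O(|z|(\sqrt D+D))$. Hence, under a bounded policy,
\begin{equation}\label{Q}
|Q|\le C(D+G),\qquad\text{and}\qquad Q\ge cD-CG\ \text{ when $|z|$ is small}.
\end{equation}
Under a flat policy, the first two terms in \eqref{energy} change the energy by at most a bounded factor. Only the coupling can remove it.

\subsection{The size of the energy}
In this subsection, the policy is either flat or the adaptive law, and all regions have joined by a time $\tau_0<T$. We write
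\[
\mu=m/\eps,\qquad\Lambda=\ln(2+1/\mu).
\]

\begin{lemma}\label{l.F}
Let $\tau_0<\tau'<T$. On $[\tau',T]$ there is a function $F\asymp E$ with $F'\le-cmD$ and $\eps F\to0$ uniformly. On any subinterval of length $\ell$ on which $F\asymp L$,
\begin{equation}\label{virial}
\ell\le C\Big(\frac{1+\sqrt L}{\sqrt\eps}+\mu\Big)+\frac CL\int U .
\end{equation}
\end{lemma}
\begin{proof}
We first show that, on $[\tau',T]$, either $\int|J'|\le C$ or $\sup|J'|=o(m)$. Only the adaptive law needs an argument.

Write $G'=-\lambda(R-\sigma)+\lambda(R-\bar r)$, and note that $R-\sigma\ge c|z|$. Over an interval of length $\ell_0$, the vector $z$ moves by at most $C\Delta$. So if $C_0$ is large and $|z(\theta)|\ge C_0\Delta$, Lemma~\ref{l.basic}(i) gives
\[G(\theta+\ell_0)\le G(\theta)-c\eps\ell_0\sqrt{G(\theta)}.\]
That is, $\sqrt G$ drops by at least $c\eps\ell_0$. At time $\tau_0$ we have $G=o(1)$. Hence, after a further slow time $o(1)$, we have $|z|\le C\Delta$, and this bound persists. There are now two cases. If $m\le\eps^{3/4}$, then $m\Delta=O(\eps)$, and \eqref{fisher} gives $\bar r'\ge-C\eps$, so $\int|\bar r'|\le C$. If $m>\eps^{3/4}$, then \eqref{fisher} gives $|\bar r'|\le C(\Delta^2+\eps)=o(m)$. In both cases \eqref{filter} proves the claim.

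If $\int|J'|\le C$, let $F=JE\exp(-\int|J'|/J)$. Otherwise let $F=JE$, and use $U\le D$. In both cases \eqref{energy} and \eqref{Q} give $F'\le-cmD$. Also $\eps F\le C(G+\eps\ln(1/m))\to0$.

To prove \eqref{virial}, consider the virial $P=\sum w_iz_i\ln y_i$. Then
\[
P'=\sum_iw_iz_ir_i+m\sum_{i,j}A_{ij}z_ir_i\Big(\frac{y_j}{y_i}-1\Big)-\lambda\sum_iw_i(f_i-1)\ln y_i .
\]
The first term is at least $G$, because $se^s\ge e^s-1$ for all real $s$. By \eqref{elem1}, the second is at least $-G/2-Cm(m+|z|)D$. The third is $O(\eps U)$, by \eqref{elem2} and $|f-\mathbf 1|\le C|y-\mathbf 1|$. Therefore,
\[
\lambda E=G+\lambda U\le2P'+C\eps U+Cm(m+|z|)D .
\]
Where $F\asymp L$, we have $|z|\le C\sqrt{\eps L}$, $|P|\le C\sqrt{\eps L}(\sqrt L+L)$ and $m\int D\le CL$. Integrating and dividing by $\eps L$ gives \eqref{virial}.
\end{proof}

\begin{proposition}\label{p.energy}
Let $\tau_0<\tau_1<T$. The following hold uniformly on $[\tau_1,T]$. If $\mu\to\infty$, then $U\to0$. If $\mu=O(1)$ and the $r_i^0$ are not all equal, then $E\asymp\Lambda$.
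\end{proposition}
\begin{proof}
Take $\tau'\in(\tau_0,\tau_1)$. The function $F$ is nonincreasing. Let $\ell$ be the length of the interval on which $L\le F\le2L$. Either the first term on the right of \eqref{virial} is at least $\ell/2$, or the mean of $U$ is at least $cL$. In the latter case, Jensen's inequality gives $CL\ge m\int D\ge m\ell(e^{cL}-1)$. Hence
\[
\eps\ell\le C\big(\sqrt\eps+m+\sqrt{\eps L}\big)+\frac{CL}{\mu(e^{cL}-1)} .
\]
Fix $\eta>0$ and let $L_*\ge\eta\max(1,m^2/\eps)$. Sum over the levels $L=2^kL_*$, $k\ge0$, up to $\sup F=o(1/\eps)$. There are $O(\ln(1/(\eps+m^2)))$ levels, so the first term contributes $o(1)$. Thus $F\le L_*$ after a slow time of at most
\begin{equation}\label{wait}
o(1)+C_\eta\,e^{-cL_*/2}/\mu .
\end{equation}

Suppose that $\mu\to\infty$. Then \eqref{wait} tends to zero for each $\eta$. So $E=o(\max(1,m^2/\eps))$ on $[\tau'',T]$, for any $\tau''\in(\tau',\tau_1)$. If $m^2\le\eps$, we are done. If $m^2>\eps$, then $|z|=o(m)$, and \eqref{GU} and \eqref{Q} give $U'\le o(m)-cmU$. On $[\tau_1,T]$ we then have $U\le o(1)+Ce^{-c\mu}\ln(1/m)\to0$.

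Suppose that $\mu=O(1)$. Take $\eta=1$, and let $L_*$ be a large multiple of $\Lambda$. Then \eqref{wait} is less than $\tau_1-\tau'$, so $E\le C\Lambda$.

For the lower bound, recall that the adaptive law is now flat. Put $\tilde E=JE\exp\int_0^\theta(|J'|/J+C\eps)$, so that $\tilde E\asymp E$ on all of $[0,T]$. By \eqref{elem1}, \eqref{energy} and \eqref{Q}, there is $C_1$ such that $\tilde E'\ge-C_1m(e^{C_1\tilde E}-1)$. Equivalently, $\psi=1-e^{-C_1\tilde E}$ satisfies $\psi'\ge-C_1^2m\psi$. Since the $r_i^0$ are not all equal, $\tilde E(0)\ge c/\eps$. Hence
\[
e^{-C_1\tilde E}\le1-e^{-C\mu}(1-e^{-c/\eps})\le\min(1-c,\,C\mu),
\]
where we used $e^{-c/\eps}=o(m)$, which follows from A3. This gives $E\ge c\Lambda$.
\end{proof}

\subsection{The limit of deep waves}
At high energy the oscillator becomes piecewise linear. Fix a starting time $\theta_0$, let $\lambda_0,\sigma_0$ be the values of $\lambda,\sigma$ there, and for $L>0$ put
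\begin{equation}\label{scale}
s=\sqrt{\lambda_0\sigma_0/L}\,(\theta-\theta_0),\qquad q_i=\frac{\ln y_i+U}{L},\qquad v_i=z_i\sqrt{\frac{\sigma_0}{\lambda_0L}} .
\end{equation}
Dots on $q$ and $v$ refer to $s$. In limiting equations, $w$ stands for its limit as $m\to0$.

\begin{lemma}\label{l.limit}
Consider a sequence of pieces of solutions, each defined for $0\le s\le M$, with $J\asymp1$, $r_i\asymp1$ and $E\le CL$. Suppose that $L\to\infty$, $\eps L\to0$, $m\to0$, $m\int(1+D)\,d\theta=o(L)$, and that the oscillation of $J$ tends to zero. Then, along a subsequence, $y$ converges weakly to some $\bar y\ge0$, and $(q,v)$ converges uniformly to $(q,\dot q)$, where
\begin{equation}\label{limit}
\ddot q_i=1-\bar y_i,\qquad\sum_iw_i\bar y_i=1,\qquad\bar y_i=0\ \text{ a.e.\ where }q_i<\max_jq_j .
\end{equation}
Moreover, $\sum w_iq_i=0$, and $E/L\to\max_jq_j+\frac12\sum w_j\dot q_j^2$ uniformly.
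\end{lemma}
\begin{proof}
The bound on $E$ bounds $q$ and $v$. We have $\sigma/\sigma_0\to1$ and $\dot v_i=(\lambda/\lambda_0)(1-f_i)$. Also,
\[
(\ln y_i+U)'=\sigma z_i+O\big(|z|^2+m(1+D)\big),
\]
so $\dot q_i-v_i\to0$ in $L^1[0,M]$. The Arzel\`a--Ascoli theorem and weak compactness give the limit. Since $0\le\max_j\ln y_j\le C$, we have $U/L\to\max_jq_j$. Hence $y_i=e^{Lq_i-U}\to0$ wherever the limit has $q_i<\max_jq_j$. Finally, $G/(\lambda L)\to\frac12\sum w_j\dot q_j^2$ by Taylor's formula.
\end{proof}

\subsection{The threshold and the number of waves}
Let $0<a<b<1$. A \emph{wave} of region $i$ is a time interval at whose start $y_i\ge b$ and at whose end $y_i\le a$. Let $N_i(a,b)$ be the largest number of disjoint waves in $[\tau_1,\tau_2]$. Under a flat policy, $\ln J$ has bounded variation. Hence $I_i$ itself falls by a factor of at least $\sqrt{b/a}$ in all but boundedly many of these waves.

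\begin{theorem}\label{t.waves}
Consider \eqref{net} with A1--A4, under the adaptive law or under any flat policy. Suppose that the $r_i^0$ are not all equal and that all regions have joined by time $\tau_0$. Let $\tau_0<\tau_1<\tau_2\le T$.

(a) The shares $I_i/J$ converge to $c_i^{-1}/\sum_jc_j^{-1}$ for all $i$, uniformly on $[\tau_1,\tau_2]$, if and only if $m/\eps\to\infty$.

(b) If $m=O(\eps)$, there are $0<a<b<1$ such that, for small $\eps$,
\begin{equation}\label{count}
\frac{c}{\sqrt{\eps\ln(2+\eps/m)}}\le\max_iN_i(a,b)\le\frac C{\sqrt\eps}.
\end{equation}

(c) If $m=o(\eps)$, then for all $0<a<b<1$ the bounds \eqref{count} hold for every $N_i(a,b)$, with constants depending on $a,b$.
\end{theorem}
\begin{proof}
The ``if'' in (a) is Proposition~\ref{p.energy}. The ``only if'' follows from (b), applied to a subsequence on which $\mu$ is bounded. So assume that $\mu=O(1)$. Then the policy is flat and $E\asymp\Lambda$.

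By \eqref{fisher}, $\int V\le C$. The Cauchy--Schwarz inequality gives $\int|y'|\le C/\sqrt\eps$, which proves the upper bounds.

For the lower bounds, divide the interval into windows of length $\ell=M\sqrt{\Lambda/\eps}$, where $M$ is a large constant. Their number is of order $1/\sqrt{\eps\Lambda}$, which tends to infinity by A3.

Fix $b<1$. If $y_i<b$ throughout a window, then $z_i$ increases there by at least $c(1-b)M\sqrt{\eps\Lambda}$. For large $M$ this contradicts $|z|\le C\sqrt{\eps\Lambda}$. So each $y_i$ reaches $b$ in every window. It remains to find a positive fraction of windows in which $y_i$ reaches $a$.

For (b), apply \eqref{virial} with $L=\Lambda$. For large $M$, the mean of $U$ on each window is at least $c\Lambda$, with $c$ independent of $M$. Since $U\le-\ln\min_iy_i$, some $y_i$ reaches $a=2^{-c}$ in each window. One index $i$ does so in at least a fraction $1/n$ of them. Any $b\in(a,1)$ now gives (b).

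For (c), we have $\Lambda\to\infty$. Over the whole interval, $\int|J'|\le C$ and $m\int D\le C\Lambda$. Call a window \emph{good} if each of these two integrals over it is at most four times its average over the windows. At least half of the windows are good. Good windows satisfy the hypotheses of Lemma~\ref{l.limit} with $L=\Lambda$.

Suppose that, along a sequence $\eps\to0$, there is a good window on which $y_i>a$. In the limit, $q_i=\max_jq_j$ and $\bar y_i\ge a$ on an $s$-interval of length at least $cM$. Also $|\dot q|\le C$, with $C$ independent of $M$. Fix $j\ne i$, and let $d=q_j-q_i\le0$. This function is $C^1$, and $\ddot d=\bar y_i\ge a$ a.e.\ on $\{d<0\}$. A component of $\{d<0\}$ cannot end at an interior point: there $d=\dot d=0$, and convexity would give $d\ge0$ on the component. So either $d\equiv0$, or $\ddot d\ge a$ on the whole interval. The latter contradicts $|\dot q|\le C$ when $M$ is large. Hence all $q_j$ coincide, so $q\equiv0$ and $E/\Lambda\to0$. This contradicts Proposition~\ref{p.energy}. Therefore, for small $\eps$, $y_i$ reaches $a$ in every good window.
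\end{proof}

\section{Chaos in the Order of the Hot Spots}
A region \emph{leads} when its relative prevalence $y_i$ is the largest. The \emph{itinerary} of a solution is the sequence of its successive leaders. For $n=3$ and $k\ge1$, let $\omega_k$ be the word $1\,(2\,1)^k\,3$. For example, $\omega_2=1\,2\,1\,2\,1\,3$.

\begin{theorem}\label{t.chaos}
Consider \eqref{net}--\eqref{law} with A1--A4, $n=3$ and $m=o(\eps)$. Suppose that $r_1^0=r_2^0=r_3^0=:r^0$, and let $J(0)=I_e(r^0)$ and $\beta(0)=\gamma/r^0$. Fix an integer $\nu\ge2$ and $\eta\in(0,1)$. Then there are $c>0$, a set $\mathcal K$ of $\nu$ positive integers, and a smooth compact arc $\mathcal C$ of positive initial vectors $I(0)$ with this total, all independent of $\eps$, such that the following holds.

For all small $\eps$ and \emph{every} $(k_1,\dots,k_p)\in\mathcal K^p$, where $p=\lfloor c/\sqrt\eps\rfloor$, there is an open set of initial conditions, meeting $\mathcal C$, whose itinerary on $[0,T]$ begins with
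\[3\,\omega_{k_1}\omega_{k_2}\cdots\omega_{k_p}.\]
Each of these leaders holds more than a fraction $1-\eta$ of all infectives at some time during its lead. Meanwhile, $J(\tau/\eps)\to I_e(\rho(\tau))$ uniformly on $[0,T]$ and on $\mathcal C$.
\end{theorem}
\begin{proof}
\emph{Step 1: one round of the limit system.} Let $W=w_1+w_2$ and $d=q_1-q_2$. In \eqref{limit}, region 3 leads exactly when $q_3\ge\max(w_2d,-w_1d)$. The accelerations are
\[
(\ddot q_3,\ddot d)=\begin{cases}(1,\,-1/w_1)&\text{if 1 leads},\\ (1,\,1/w_2)&\text{if 2 leads},\\ (-W/w_3,\,0)&\text{if 3 leads}.\end{cases}
\]
Consider the section on which region 3 leads, $\dot q_3=0$, and the energy is $1$. We use $(d,\dot d)$ as coordinates on it, so $q_3=1-O(\dot d^2)$. Put $s_1=\sqrt{2w_3/W}$, $s_2=2\sqrt{2W/w_3}$ and $\xi=d+s_1\dot d$. For small $\delta>0$, define the box
\[
\mathcal B=\{\delta\le\xi\le2\delta,\ |\dot d|\le2\delta/s_1\}.
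\]
A \emph{crossing} is a path in $\mathcal B$ that joins the sides $\xi=\delta$ and $\xi=2\delta$.

Start in $\mathcal B$. Region 3 loses the lead at time $s_1+O(\delta)$. At that moment $d=\xi+O(\delta^2)>0$ and $\dot d=O(\delta)$. Next, $d$ oscillates periodically, with maximum $d_{\max}=\xi+O(\delta^2)$ and period
\[\Pi=2W\sqrt{2d_{\max}/w_1}.\]
Extend this oscillation backward if necessary, so that one of its maxima lies within $O(\delta)$ of its start. Throughout, $d=O(\delta)$ and $\dot d=O(\sqrt\delta)$. Hence region 3 regains the lead transversally, after a time $s_2+O(\delta)$.

Let $\Phi$ be the time from that first maximum to this moment, divided by $\Pi$. It is continuous on $\mathcal B$, and
\[
\Phi=\frac{s_2}{2W\sqrt{2\xi/w_1}}+O(\sqrt\delta).
\]
So, for small $\delta$, there is a set $\mathcal K$ of $\nu$ positive integers $k$ such that $\Phi\ge k+1$ on the side $\xi=\delta$ and $\Phi\le k-1$ on the side $\xi=2\delta$. For $k\in\mathcal K$, put
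\[
\Psi_k=(k-\Phi)\Pi/w_1,\qquad\mathcal B_k=\{x\in\mathcal B:\ |\Psi_k(x)|\le\delta/s_1\}.
\]
On the two sides, $\Psi_k$ has opposite signs and size at least $c\sqrt\delta$. Hence every crossing contains a subpath in $\mathcal B_k$ along which $\Psi_k$ runs from $-\delta/s_1$ to $\delta/s_1$.

If the orbit starts in $\mathcal B_k$, region 3 regains the lead within a time $O(\delta)$ of the $k$th return of $d$ to its maximum. At that moment $\dot d=\Psi_k$ and $d=\xi+O(\delta^2)$. The orbit meets the section again after a further time $s_1+O(\delta)$, with coordinates
\begin{equation}\label{return}
\dot d^{\,+}=\Psi_k,\qquad\xi^+=\xi+2s_1\Psi_k+O(\delta^2).
\end{equation}
Thus, along the subpath, $|\dot d^{\,+}|\le\delta/s_1$, and $\xi^+$ runs from below $\delta/2$ to above $5\delta/2$. We now fix $\delta$.

The itinerary of this round is $3\,\omega_k$. Each change of leader involves exactly two regions, with different velocities. It follows that the orbit is the only solution of \eqref{limit} with its initial data for $0\le s\le M:=\frac52s_1+s_2$. Indeed, $\bar y$ is determined while the leader is unique, and at each change the velocities determine the next leader.

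\emph{Step 2: the energy stays large.} For a large constant $L^0$, let $\mathcal C$ consist of the vectors with total $I_e(r^0)$ and $c_iI_i(0)$ proportional to $e^{L^0q_i}$, where
\[
\textstyle\sum_iq_i/c_i=0,\qquad q_3=1,\qquad\delta/2\le q_1-q_2\le3\delta .
\]
Then $z(0)=O(m)$ and $E(0)=L^0+O(1)$. By Lemma~\ref{l.basic}, $z\to0$ and $\dot{\bar r}\to0$ uniformly on $[0,T]$. Since $X(0)\to0$, \eqref{filter} and Theorem~\ref{t.plateau} show that $J\to I_e(\rho)$ uniformly on $[0,T]$ and on $\mathcal C$.

By \eqref{elem1}, \eqref{energy} and \eqref{Q},
\[
|(JE)'|\le\big(|J'|/J+C\eps\big)JE+Cme^{CE}.
\]
The integral of $|J'|/J+C\eps$ is bounded independently of $L^0$, by the last remark in the proof of Theorem~\ref{t.plateau}. Also $\int m\,d\theta=O(\mu)\to0$. So there is $C_2$, independent of $L^0$, such that for small $\eps$
\begin{equation}\label{band}
L^0/C_2\le E\le C_2L^0\quad\text{on }[0,T].
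\end{equation}

\emph{Step 3: one round of the epidemic.} Consider a state at which region 3 leads and $z_3=z_3(0)$. Assign to it the coordinates $(d,\dot d)=(q_1-q_2,\,v_1-v_2)$, computed from \eqref{scale} with $L$ equal to its own energy $E$. Suppose that these lie in $\mathcal B_k$. Suppose also that, for $0\le s\le M$, we have $E\le C_2^2L$ and
\begin{equation}\label{small}
1/L+\eps L+\operatorname{osc}J+m(1+\sup D)/\sqrt\eps\le\eta_0 .
\end{equation}
We claim that, if $\eta_0$ is small enough, the solution has the following two properties.
\begin{itemize}
\item Its itinerary is $3\,\omega_k$, its changes of leader are transversal, and each leader exceeds the share $1-\eta$.
\item It returns transversally to $z_3=z_3(0)$ during the last lead. The new coordinates differ from those in \eqref{return} by less than $\delta/2$ in $\xi$, and by less than $\delta/s_1$ in $\dot d$.
\end{itemize}
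Otherwise, take counterexamples with $\eta_0\to0$, the same $k$, and coordinates converging in $\mathcal B_k$. By Lemma~\ref{l.limit} and the uniqueness in Step 1, they converge to the orbit described there. The last term of \eqref{small} makes $\dot q-v\to0$ uniformly, so $q$ converges in $C^1$. This preserves the itinerary and its transversality. Each leader is ahead by a positive margin in $q$ at some time, so its share there tends to one. Near the return, $\dot v_3\to-W/w_3<0$. Finally, the limit orbit has energy $1$ throughout, so $E/L\to1$, and the new normalization agrees with the old one in the limit. This is a contradiction.

\emph{Step 4: iteration.} Fix $L^0>2C_2/\eta_0$, so large that for small $\eps$ the coordinates of a subarc of $\mathcal C$ form a crossing. By Step 2, for small $\eps$ the hypotheses on $E$ and \eqref{small} hold for every round contained in $[0,T]$.

Suppose that a subarc has itinerary $3\,\omega_{k_1}\cdots\omega_{k_j}$ up to its $j$th return, and that its coordinates at this return form a crossing. By Step 1, a smaller subarc lies in $\mathcal B_{k_{j+1}}$, with $\Psi_{k_{j+1}}$ running between its two extreme values. By Step 3, it next follows $\omega_{k_{j+1}}$. Its new coordinates depend continuously on the initial point, by transversality. They satisfy $|\dot d|<2\delta/s_1$, and $\xi$ runs from below $\delta$ to above $2\delta$. So they contain a crossing, and the induction continues.

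By \eqref{band}, a round takes a slow time of at most $C\sqrt{\eps L^0}$. Hence $\lfloor c/\sqrt\eps\rfloor$ rounds fit in $[0,T]$ if $c$ is small. The required properties are open conditions, again by transversality.
\end{proof}

In particular, the fixed arc $\mathcal C$ contains two points within distance $C\nu^{-p}$ that have different itineraries. A forecast of the hot spots that is valid on all of $\mathcal C$ needs at least order $\eps^{-1/2}$ digits of the initial data.

For three equal weights, folding \eqref{limit} by its reflections gives a billiard under gravity in a wedge of opening $120^\circ$. This system was introduced in \cite{wedge}, and wide wedges are known to be hyperbolic \cite{woj}. The proof above does not use this fact, and it covers all weights.

\section{Discussion}
\subsection{Population size}
The parameter $\eps$ is of the order of the fraction of the population that is infectious on the plateau. The parameter $m$ is of the order of the fraction of contacts that cross regional borders. Theorem~\ref{t.waves} compares these two fractions. When they are of the same order, and the height of the plateau is fixed, the plateau lasts a time proportional to the population. The number of regional waves is then of the order of its square root.

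These waves do not depend on a vanishing number of infectives surviving between them. When $m\asymp\eps$, and also in Theorem~\ref{t.chaos}, the energy is bounded. So each region keeps a share of the infectives that is bounded below independently of $\eps$.

\subsection{Second waves and policy design}
Regional second waves need no fatigue, new variant or change of season. They occur with constant parameters, and the limiting national curve does not show them. Under the hypotheses of Theorem~\ref{t.waves}, better regional surveillance cannot remove them as long as the response is uniform and keeps the total flat. To remove them, one must increase the mixing, let the policy differ between regions, or give up flatness of the total.

\subsection{Limits and extensions}
The results are asymptotic and concern the deterministic model. We have not tested them on data. They assume a common removal rate, symmetric positive coupling, and regions that can all sustain the epidemic. Theorem~\ref{t.waves} describes only the period after the last region has joined, and its two bounds differ by a factor $\sqrt{\ln(2+\eps/m)}$ when $m=o(\eps)$. Theorem~\ref{t.chaos} gives an open set for each word, but it does not show that typical initial conditions are chaotic. The connection with wedge billiards suggests that they are when the waves are deep. We leave this question open.

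\end{document}
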